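# Optimal Type II Error Exponents for Differentially Private Tests of Regression Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to test a regression coefficient under differential privacy is to split the data at random and release a noisy average of truncated $t$-statistics. We ask how far the type II error of such a test can be reduced. Consider a fixed, confidential design with $d$ columns and maximum leverage $h$, Gaussian errors, and a coefficient $\mu$ standard errors from zero. For $\epsilon\le1$, we construct an $\epsilon$-differentially private test whose type II error decays exponentially in $\min\{\mu^2,\ \epsilon|\mu|/\sqrt h,\ \epsilon/h\}$, whatever the value of $d$. It runs in polynomial time, needs no bounds on the data, and has no tuning parameters. Over designs with leverage at most $h$, this exponent is optimal up to an absolute constant. Random splitting can lose a factor of order $\log d$ in $h$, and can be nearly powerless even as $h\to0$. For every full-rank design, we also find the exact optimal error in the limit of large effects. When $\epsilon$ is part of the input, no polynomial-time test attains that design-specific exponent within a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

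## 1 Introduction

Analysts who work with synthetic data or redacted output often want to know whether a regression coefficient is significant in the confidential file. Barrientos et al. (2019) answer this question with a test built on the subsample and aggregate method of Nissim et al. (2007). They partition the rows at random into $M$ blocks, truncate the $t$-statistic from each block, and add Laplace noise to the rescaled average. The test satisfies pure differential privacy and needs no bounds on the variables.

Their analysis leaves three issues. First, the type II error does not vanish as the effect grows. It approaches a positive floor, which they bound by an expression with leading factor $\exp(-\epsilon M/2)$. Second, they assume that every block has roughly $1/M$ times the Gram matrix of the full design (their Assumption A2). This is stronger than the small leverage condition that they invoke for the confidential $t$-test. Third, the user has to choose $M$ and the truncation level without seeing the design.

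In this article, we determine which of these limitations are inherent. We work with fixed designs, Gaussian errors and $0<\epsilon\le1$. Let $d$ be the number of columns, $h$ the largest leverage, and $\mu$ the coefficient divided by its true standard error. Define

$$
\mathcal E(\mu,\epsilon,h)=\min\left\{\mu^2,\ \frac{\epsilon|\mu|}{\sqrt h},\ \frac{\epsilon}{h}\right\}.
$$

We prove the following.

1. One polynomial-time $\epsilon$-differentially private test has level $\alpha$ on every design and type II error at most $(3/\alpha)e^{-c_0\mathcal E}$ on every full-rank design, where $c_0>0$ is an absolute constant. The test is not told $h$ or $\mu$ (Theorems 1–3).
2. In every dimension there is a design with leverage at most $h$ on which every private level $\alpha$ test has type II error at least $e^{-8\mathcal E}/4$ (Theorem 4).
3. For tests that aggregate over a random partition, and $d\ge8$, this lower bound holds with $h$ replaced by $\min\{1,h\log d/16\}$, whatever the number of blocks (Theorem 5).
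4. On each full-rank design, the optimal floor is an explicit function of the residual degrees of freedom and of the fewest rows whose deletion makes the coefficient inestimable (Theorem 6). With $\epsilon$ as an input, attaining its exponent within a constant factor in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 7).

The main idea is to let the subsamples depend on the design. We draw a basis of rows with probability proportional to its squared volume and add a thin uniform sample to it. Such a subsample always has full rank, and the variance of its estimate is controlled with no dependence on $d$. The difficulty is that the design is confidential. We show that, after a randomized trimming step, changing one row moves the law of the subsample in total variation by only a constant multiple of the sampling rate.

Private regression tests have been proposed by Sheffet (2017), Avella-Medina (2021) and Alabi and Vadhan (2023). Their analyses use bounded data or fixed-dimensional asymptotics. Kazan et al. (2023) give a general test based on random partitions. The closest guarantee for fixed designs is that of Brown et al. (2024), whose $(\epsilon,\delta)$-private least squares estimator requires leverage $O(\epsilon^2/\log^2(1/\delta))$ and a supplied bound on the residuals. Our test is informative once $h$ is a small multiple of $\epsilon$, and involves no logarithmic factors.

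Linder et al. (2025) and Steinke and Steinke (2025) improve on subsample and aggregate for black-box statistics, at a large computational cost. Asi et al. (2025) study the release of a single parameter, and Brown et al. (2026) give a tradeoff between time and sample size for its sign under Gaussian random designs. Hung (2026) obtains minimax rates, up to logarithms, for the global null under random designs. Canonne et al. (2019) and Awan and Slavković (2018) find optimal tests for simple hypotheses and for binomial data. We know of no earlier dimension-free minimax result on the type II error for one coefficient in a fixed design.

Several of our tools are borrowed. The identities in Lemma 2 are known in the literature on volume sampling (Dereziński and Warmuth, 2017; Dereziński, Warmuth and Hsu, 2019; Dereziński and Mahoney, 2019). The nested trimmed sets come from Brown et al. (2023), and the coupling method for lower bounds from Acharya et al. (2018). The test in Theorem 6 uses the inverse sensitivity idea (Asi and Duchi, 2020; Linder et al., 2025). Theorem 7 adapts a reduction of Arora et al. (1997).

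Section 2 collects background. Section 3 constructs the statistic and proves privacy, and Section 4 bounds its error rates. Section 5 presents two designs that give lower bounds. Section 6 treats the floor on a given design, and Section 7 discusses limitations.

## 2 Review of Differential Privacy

A dataset is $D=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d$, $y_i\in\mathbb R$ and $n\ge2$. Two datasets are neighbors if they differ in one row. Both $x_i$ and $y_i$ may change, by any amount.

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $\epsilon$-differentially private, or $\epsilon$-DP, if $P\{\mathcal A(D)\in O\}\le e^\epsilon P\{\mathcal A(D')\in O\}$ for all neighbors $D,D'$ and all measurable $O$.

Throughout, $0<\epsilon\le1$ and $0<\alpha\le1/2$. We write $\mathrm{Lap}(b)$ for the distribution with density $e^{-|x|/b}/(2b)$.

We identify a test with its rejection probability $\phi(D)$. Applying Definition 1 to both rejection and acceptance shows that a test is $\epsilon$-DP exactly when, for all neighbors,

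$$
\phi(D')\le\Psi(\phi(D)),\qquad \Psi(u)=\min\{e^\epsilon u,\ 1-e^{-\epsilon}(1-u)\}. \tag{1}
$$

The function $\Psi$ is increasing and concave, and $\Psi(u)\ge u$. Let $\Psi^k$ be its $k$-fold composition. Each application of $\Psi$ multiplies the odds $u/(1-u)$ by at least $e^\epsilon$, and multiplies $1-u$ by at least $e^{-\epsilon}$. Hence

$$
(1-\alpha)e^{-\epsilon k}\le1-\Psi^k(\alpha)\le e^{-\epsilon k}/\alpha. \tag{2}
$$

**Lemma 1.** *Let a level $\alpha$ rule be $\epsilon$-DP with respect to the entries of its input. Suppose that its inputs under a null and an alternative can be coupled so that the number $H$ of differing entries has $EH\le k$. Then its type II error is at least $e^{-4\epsilon k}/4$.*

*Proof.* The acceptance probability on the alternative input is at least $e^{-\epsilon H}$ times that on the null input. Since $P(H>4k)\le1/4$, its mean is at least $e^{-4\epsilon k}(1-\alpha-1/4)$. ∎

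We also use the inequality of Finner (1992). Let $e_1,\dots,e_n$ be independent, and let $f_S\ge0$ depend only on $(e_i)_{i\in S}$. If weights $w_S\ge0$ satisfy $\sum_{S\ni i}w_S\le1$ for every $i$, then

$$
E\prod_S f_S^{w_S}\le\prod_S(Ef_S)^{w_S}. \tag{3}
$$

## 3 The Differentially Private Test Statistic

The model is $y=X\beta+\sigma e$, where $X$ is fixed, $\beta$ and $\sigma>0$ are unknown, and $e\sim N(0,I_n)$ unless stated otherwise. We test $H_0:c^\top\beta=0$ for a public vector $c\ne0$. A coordinate vector $c$ gives the test of one coefficient. When $X$ has rank $d$, put

$$
V=c^\top(X^\top X)^{-1}c,\qquad \mu=\frac{c^\top\beta}{\sigma\sqrt V},\qquad h(X)=\max_i x_i^\top(X^\top X)^{-1}x_i .
$$

The leverages sum to $d$, so $h(X)\ge d/n$.

For $S\subseteq[n]=\{1,\dots,n\}$, let $X_S$ contain the rows in $S$ and let $A_S=X_S^\top X_S$. We call $c^\top\beta$ *estimable* from $S$ if $c$ is in the row space of $X_S$. In that case, put $V_S=c^\top A_S^{-}c$, using any generalized inverse.

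Let $T_S$ be the usual $t$-statistic computed from the rows in $S$. We set $T_S=0$ if $c^\top\beta$ is not estimable from $S$ or the residual sum of squares is zero. If $c^\top\beta$ is estimable and $\nu=|S|-\operatorname{rank}X_S\ge1$, then

$$
T_S=\big(Z_S+\mu\sqrt{V/V_S}\big)/s_S. \tag{4}
$$

Here $Z_S\sim N(0,1)$ and $\nu s_S^2\sim\chi^2_\nu$ are independent functions of $e$ alone. The truncated statistic is $\psi_S=[T_S]$, where $[u]=\max\{-1,\min\{1,u\}\}$.

### 3.1 Subsamples that depend on the design

Fix an even integer $R\ge2$, which plays the role of the number of blocks, and let $q=1/R$. For $G\subseteq[n]$, we define a distribution $\pi_G$ on subsets of $G$. If $X_G$ has rank less than $d$, then $\pi_G$ is the point mass at $\emptyset$. Otherwise, draw a set $B\subseteq G$ of $d$ rows with probability $\det(X_B)^2/\det A_G$. Then add each remaining row of $G$ independently with probability $q$. The first draw takes polynomial time (Deshpande and Rademacher, 2010).

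**Lemma 2.** *Suppose that $X_G$ has rank $d$ and $S\sim\pi_G$. Then*

$$
\pi_G(S)=q^{|S|-d}(1-q)^{|G|-|S|}\,\frac{\det A_S}{\det A_G}. \tag{5}
$$

*Moreover, $P(i\in S)\le q+x_i^\top A_G^{-1}x_i$ for $i\in G$, and $EV_S\le RV_G$.*

*Proof.* Summing over $B\subseteq S$ with the Cauchy–Binet formula gives (5). The same formula gives
$$P(i\notin B)=\det(A_G-x_ix_i^\top)/\det A_G=1-x_i^\top A_G^{-1}x_i,$$
which proves the second claim.

For a set $U$ of $d-1$ rows, let $\delta_U$ be the squared determinant of those rows together with $c^\top$. For nonsingular $A_S$,
$$V_S\det A_S=\det(A_S+cc^\top)-\det A_S=\sum_{U\subseteq S}\delta_U.$$
Insert this into (5), and include the nonnegative terms from singular $S$. An independent sample of rate $q$ contains $U$ with probability $q^{d-1}$. Therefore
$$EV_S\le q^{-1}\sum_{U\subseteq G}\delta_U\big/\det A_G=RV_G.\qquad∎$$

A row with high leverage is likely to be in $B$, so we cannot sample from all of $[n]$ on an arbitrary dataset. Call $G$ *$r$-balanced* if $r\,x_ix_i^\top\preceq A_G$ for all $i\in G$. This says that every row has leverage at most $1/r$ within $G$.

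Unions of $r$-balanced sets are $r$-balanced, so there is a largest one, $G_r$. To compute it, start from $[n]$ and repeatedly delete a row that violates the inequality in the current set. Such a row belongs to no $r$-balanced subset of that set.

If $G$ is $r$-balanced and $r\ge1$, then $A_{G\setminus\{i\}}\succeq(1-1/r)A_G$. Consequently,

$$
G\setminus\{i\}\ \text{ is $(r-1)$-balanced for every } i. \tag{6}
$$

Finally, let $\chi(G)=\max\{0,\ 1-2(n-|G|)/R\}$.

> **Algorithm 1 (one subsample at scale $R$).**
> 1. Draw $r$ uniformly from $\{R/2+1,\dots,R\}$ and compute $G_r$.
> 2. With probability $\chi(G_r)$, return a draw from $\pi_{G_r}$. Otherwise return $\emptyset$.

Let $Q_R$ be the law of the output. It depends on $X$ but not on $y$. If $X$ has rank $d$ and $h(X)\le1/R$, then nothing is trimmed and $Q_R=\pi_{[n]}$. The next lemma holds for all designs.

**Lemma 3.** *For every $X$ and $i$, we have $Q_R(i\in S)\le3/R$. Moreover, $Q_R$ is within total variation distance $10/R$ of a distribution $Q^\circ$ that never selects $i$ and depends only on the rows other than $i$.*

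*Proof.* Since $r>R/2$, Lemma 2 shows that every inclusion probability under $\pi_{G_r}$ is at most $3/R$. This proves the first claim.

Write $P_G=\chi(G)\pi_G+(1-\chi(G))\delta_\emptyset$, where $\delta_\emptyset$ is the point mass at $\emptyset$. Let $G=G_r$ and $C\subseteq G$. We claim that

$$
\mathrm{TV}(\pi_C,\pi_G)\le\pi_G(S\not\subseteq C)\le3|G\setminus C|/R.
$$

The second inequality is a union bound. For the first, there are three cases.

- If $X_C$ has rank $d$, then (5) shows that $\pi_C$ is $\pi_G$ conditioned on $S\subseteq C$.
- If only $X_G$ has rank $d$, then $\pi_G(S\not\subseteq C)=1$.
- If neither has rank $d$, the two distributions coincide.

When $\chi(C)>0$, we have $|G\setminus C|=(R/2)\{\chi(G)-\chi(C)\}$. Thus, in all cases,

$$
\mathrm{TV}(P_C,P_G)\le\chi(G)-\chi(C)+\chi(C)\,\mathrm{TV}(\pi_C,\pi_G)\le\tfrac52\{\chi(G)-\chi(C)\}.
$$

Now let $C_r$ be the largest $r$-balanced subset of $[n]\setminus\{i\}$. Let $Q^\circ$ be the average of $P_{C_r}$ over the $R/2$ values of $r$. By (6),
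$$C_r\subseteq G_r\subseteq C_{r-1}\cup\{i\},$$
so $\chi(G_r)\le\chi(C_{r-1})+2/R$. It follows that

$$
\mathrm{TV}(Q_R,Q^\circ)\le\frac2R\cdot\frac52\sum_{r=R/2+1}^{R}\Big\{\chi(C_{r-1})-\chi(C_r)+\frac2R\Big\}.
$$

The differences telescope to at most one, and the remaining terms sum to one. The bound is therefore $10/R$. ∎

### 3.2 The released statistic

The best scale $R$ depends on $h(X)$ and $\mu$, which the user does not know. We use all dyadic scales and combine them through maxima, so that the privacy budget need not be divided.

> **Algorithm 2 (the test).** Let $J=\lfloor\log_2n\rfloor$, $b=112/\epsilon$ and $a_R=b+4R/b$.
> 1. For each $R\in\{2,4,\dots,2^J\}$, run Algorithm 1 independently $JR^2$ times. Let $F_R$ be $R$ times the average of the resulting values $\psi_S$.
> 2. Let $F_+=\max\{0,\max_R(F_R-a_R)\}$ and $F_-=\max\{0,\max_R(-F_R-a_R)\}$.
> 3. Release $\tilde F=F_+-F_-+\eta$, where $\eta\sim\mathrm{Lap}(b)$.
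> 4. Reject $H_0$ if $|\tilde F|>x_\alpha=2b\log(3/\alpha)$, and report the sign of $\tilde F$.

The algorithm uses a number of arithmetic operations and random draws that is polynomial in $n$ and $d$. Only $\tilde F$ is released, and the subsamples stay secret.

**Theorem 1.** *Algorithm 2 is $\epsilon$-DP.*

*Proof.* Let $\bar F_R(D)=R\sum_SQ_R(S)\psi_S$. Define $\bar F(D)$ in the same way as $F=F_+-F_-$, with $\bar F_R$ in place of $F_R$.

By Lemma 3, $\bar F_R(D)$ is within $20$ of $R\sum_SQ^\circ(S)\psi_S$. The latter does not depend on row $i$. Hence $\bar F_R$ changes by at most $40$ between neighbors, and $\bar F$ by at most $80$.

For fixed $D$, Hoeffding's lemma gives

$$
E\,e^{\lambda(F_R-\bar F_R)}\le e^{\lambda^2/(2J)}\qquad(\lambda\in\mathbb R). \tag{7}
$$

Let $\Delta=\max_R|F_R-\bar F_R|$. Then $Ee^{J\Delta}\le2Je^{J/2}\le e^{2J}$. Since $2/b\le J$, Jensen's inequality yields $Ee^{2\Delta/b}\le e^{4/b}$ and $Ee^{-2\Delta/b}\ge e^{-4/b}$.

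We have $|F-\bar F|\le2\Delta$. Therefore the density of $\tilde F$ is everywhere within a factor $e^{4/b}$ of the density of $\bar F(D)+\mathrm{Lap}(b)$. For neighbors, the ratio of the densities of $\tilde F$ is at most $e^{(4+80+4)/b}\le e^\epsilon$. ∎

## 4 Theoretical Properties

Expectations in this section are over the errors as well as the randomness of the algorithm.

### 4.1 Type I error

The subsamples overlap, so their statistics are dependent. However, no row is used often, and this is enough for concentration.

**Lemma 4.** *For any design and any independent errors, each tail of $F_R-EF_R$ beyond $x\ge0$ has probability at most $e^{-x^2/(8R)}$. If $EF_R\le0$ for all $R$, then $P(F_+>x)\le e^{-x/b}$ for $x\ge0$. The same holds for $F_-$ if $EF_R\ge0$ for all $R$.*

*Proof.* Apply (3) with $w_S=RQ_R(S)/3$ and $f_S=\exp\{3\lambda(\psi_S-E\psi_S)\}$. These weights are admissible by Lemma 3, and they sum to $R/3$. Hoeffding's lemma gives $Ef_S\le e^{9\lambda^2/2}$, so
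$$Ee^{\lambda(\bar F_R-EF_R)}\le e^{3R\lambda^2/2}.$$
Combining this with (7) gives $Ee^{\lambda(F_R-EF_R)}\le e^{2R\lambda^2}$. The first claim follows.

Put $z_R=4R/b^2$, so that $a_R=b(1+z_R)$. Then

$$
\frac{(a_R+x)^2}{8R}\ge1+\frac{z_R+z_R^{-1}}2+\frac xb .
$$

The $z_R$ form a geometric progression with ratio two. Treating $z_R\ge1$ and $z_R<1$ separately, a union bound gives

$$
P(F_+>x)\le e^{-x/b}\cdot2e^{-1}\sum_{k\ge0}e^{-2^{k-1}}\le e^{-x/b}.
$$

The argument for $F_-$ is the same. ∎

**Theorem 2.** *Algorithm 2 has level at most $\alpha$ on every design. This holds whenever the errors are independent and symmetric about zero, with no conditions on their moments or on equality of their distributions.*

*Proof.* Under $H_0$, each $\psi_S$ is an odd function of $e$. Hence $EF_R=0$ for all $R$. By Lemma 4,
$$P(\tilde F>x)\le P(F_+>x/2)+P(\eta>x/2)\le\tfrac32e^{-x/(2b)}.$$
The lower tail has the same bound. Take $x=x_\alpha$. ∎

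In particular, $\min\{1,3e^{-|\tilde F|/(2b)}\}$ is a valid p-value.

### 4.2 Type II error

The next lemma takes the place of Assumption A2. It requires no control of the full Gram matrix of a subsample.

**Lemma 5.** *Suppose that $X$ has rank $d$, the errors are Gaussian, and $\mu\ge0$. Then $EF_R\ge0$ for every $R$. If $R\le1/h(X)$, then*

$$
EF_R\ge\tfrac1{14}\min\{R,\ \mu\sqrt R/2\}.
$$

*Proof.* Let $Y\sim N(u,1)$ with $u\ge0$. Let $s>0$ be independent of $Y$, with $Es^2=1$. Conditioning on $|Y|$ gives

$$
E[Y/s]=E\big\{\min(1,|Y|/s)\tanh(u|Y|)\big\},
$$

where the brackets on the left denote truncation. The integrand is nonnegative and nonincreasing in $s$, and $P(s\le2)\ge3/4$. So the expectation is at least $3/4$ times the mean of $[Y/2]$.

That mean vanishes at $u=0$. Its derivative in $u$ is $P(|Y|\le2)/2$, which is nonnegative and is at least $0.4$ for $u\le1$. By (4), every $S$ of rank $d$ with $|S|>d$ therefore satisfies

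$$
E\psi_S\ge0.3\min\{1,\ \mu\sqrt{V/V_S}\}.
$$

Every other output of Algorithm 1 has $\psi_S=0$. This proves the first claim.

If $R\le1/h(X)$, then $Q_R=\pi_{[n]}$ and $n\ge dR$. Thus $n-d\ge R-1$, and
$$P(|S|=d)\le(1-1/R)^{R-1}\le1/2.$$
Lemma 2 and Markov's inequality give $P(V_S>4RV)\le1/4$. Hence, with probability at least $1/4$, both $|S|>d$ and $V_S\le4RV$. It follows that $EF_R\ge0.075\,R\min\{1,\mu/(2\sqrt R)\}$. ∎

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $X$ has rank $d$, $h(X)\le h$, the errors are Gaussian, and $\mu\ne0$. Then the probability that Algorithm 2 fails to reject with the correct sign is at most*

$$
\frac3\alpha\exp\{-c_0\,\mathcal E(\mu,\epsilon,h)\}.
$$

*Proof.* By symmetry, take $\mu>0$. Let $R^*=\min\{1/h,\ \mu^2/(4\epsilon^2)\}$. If $R^*<2$, then $\mathcal E<8$, and the bound is trivial for small $c_0$.

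Otherwise, let $R$ be the largest power of two not exceeding $R^*$. Algorithm 2 uses this scale, because $1/h\le n$. Put
$$m=\tfrac1{14}\min\{R,\mu\sqrt R/2\}.$$
Since $\sqrt R\le\mu/(2\epsilon)$ and $\epsilon\le1$, we have $m\ge\epsilon R/14=8R/b$. Lemma 5 then gives $EF_R-a_R\ge m/2-b$.

Consider the three events
$$F_R\ge EF_R-m/8,\qquad F_-\le m/8,\qquad \eta\ge-m/8.$$
On their intersection, $\tilde F\ge m/8-b$. By Lemmas 4 and 5, and because $m\ge8R/b$, the intersection fails with probability at most

$$
e^{-m^2/(512R)}+\tfrac32e^{-m/(8b)}\le\tfrac52e^{-m/(64b)}.
$$

If $m/8-b>x_\alpha$, this bounds the probability in the theorem. If not, then $m/(64b)\le\log(3/\alpha)$. In both cases the probability is at most $(3/\alpha)e^{-m/(64b)}$.

Finally, $R>R^*/2$ implies

$$
40\,\epsilon m\ge\epsilon\min\{R^*,\mu\sqrt{R^*}\}
=\min\Big\{\frac\epsilon h,\ \frac{\mu^2}{4\epsilon},\ \frac{\epsilon\mu}{\sqrt h},\ \frac{\mu^2}2\Big\}\ge\frac{\mathcal E}4 .
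$$

Since $m/b=\epsilon m/112$, the result follows. ∎

For a fixed level and target power, it thus suffices that $h\le\epsilon/C$ and $|\mu|\ge C(1+\sqrt h/\epsilon)$. The constant $C$ does not depend on $n$ or $d$.

## 5 Illustrations and Lower Bounds

Both lower bounds use a balanced one-way layout. Fix $0<h\le1/2$ and let $r=\lceil1/h\rceil\le2/h$. Take $d$ groups of $r$ rows each, so that $n=dr$. The columns of $X$ are the group indicators, and every leverage equals $1/r\le h$.

We set $\sigma=1$ and compare the null $\beta=0$ with an alternative satisfying $\|X\beta\|=\mu>0$. Write $P_0$ and $P_1$ for the two distributions. Then $E_1(dP_0/dP_1)^2=e^{\mu^2}$. By the Cauchy–Schwarz inequality, every level $\alpha$ test, private or not, has

$$
\text{type II error}\ \ge(1-\alpha)^2e^{-\mu^2}\ge e^{-\mu^2}/4. \tag{8}
$$

### 5.1 A bound for all private tests

A standard coupling shows that Theorem 3 cannot be improved beyond its constants.

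**Theorem 4.** *In this layout, let $c^\top\beta$ be the first group mean. For every $d\ge1$ and $\mu>0$, there is an alternative with standardized effect $\mu$ at which every $\epsilon$-DP level $\alpha$ test has type II error at least $\frac14\exp\{-8\mathcal E(\mu,\epsilon,h)\}$.*

*Proof.* Here $V=1/r$. Give the first group mean $\mu/\sqrt r$, and give the others mean zero. Couple each response in the first group maximally with its null counterpart, and keep the other responses equal. The expected number of differing rows is at most
$$r\min\{1,\mu/\sqrt r\}\le2\min\{1/h,\mu/\sqrt h\}.$$
Combine Lemma 1 with (8). ∎

### 5.2 A bound for random partitions

A *partition test* splits the rows uniformly at random into $M$ blocks whose sizes differ by at most one. Each block reports a summary of its rows. The summary is arbitrary, except that it may not depend on the block's responses when $c^\top\beta$ is not estimable from the block. The decision is then made by a rule that is $\epsilon$-DP with respect to a change in one summary.

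This class contains the test of Barrientos et al. (2019), for every $M$, truncation level and critical value, provided that an undefined block statistic is replaced by a value that ignores the responses.

**Theorem 5.** *In the same layout, let $d\ge8$ and let $c^\top\beta$ be the sum of the group means. Put $h'=\min\{1,h\log d/16\}$. For every $\mu>0$, there is an alternative with standardized effect $\mu$ at which every level $\alpha$ partition test has type II error at least*

$$
\tfrac14\exp\{-4\mathcal E(\mu,\epsilon,h')\}.
$$

*If $h\log d\ge16$, its power at this alternative is at most $e^\epsilon\alpha+e^{-\sqrt d}\log d$.*

Up to a factor of $d$, this contrast is the intercept under sum-to-zero coding.

*Proof.* The contrast is estimable from a block exactly when the block meets every group. Call such blocks informative, and let $N$ be their number. We first show that $EN\le1/h'$.

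If $M=1$ or $M<8r/\log d$, this follows from $N\le M$ and $r\le2/h$. Suppose instead that $M\ge\max\{2,8r/\log d\}$.

Each block has at most $w=\lceil n/M\rceil\le\min\{(n+1)/2,\ 2n/M\}$ rows. Since $d\ge8$ and $n\ge16$, the ratio $x=w/(n-r)$ is at most $\min\{0.61,\ 2.3/M\}$. On $[0,0.61]$ we have $1-x\ge e^{-1.6x}$. So a given block misses a given group with probability at least

$$
(1-x)^r\ge e^{-4r/M}\ge d^{-1/2}.
$$

The inclusion indicators of a sample drawn without replacement are negatively associated (Joag-Dev and Proschan, 1983). In particular, increasing events that depend on disjoint groups of rows have joint probability at most the product of their probabilities. A block is therefore informative with probability at most $(1-d^{-1/2})^d\le e^{-\sqrt d}$.

An informative block needs at least $d$ rows. So either $N=0$ always, or $n/M>d-1$ and hence $M\le2r$. Thus

$$
EN\le2re^{-\sqrt d}\le8r/\log d\le1/h'. \tag{9}
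$$

Now $V=d/r$. Let every group mean equal $\mu/\sqrt n$. The standardized effect is then $\mu$, and $\|X\beta\|=\mu$.

Use the same partition under both hypotheses, and couple the responses of each informative block $S$ maximally. They differ with probability at most $\min\{1,\|X_S\beta\|\}$. The summaries of the other blocks can be kept equal. The values $\|X_S\beta\|^2$ sum to at most $\mu^2$. So the number $H$ of differing summaries satisfies

$$
EH\le E\min\{N,\mu\sqrt N\}\le\min\{1/h',\ \mu/\sqrt{h'}\}.
$$

Lemma 1 and (8) give the first claim.

If $h\log d\ge16$, then $8r\le\log d$, so (9) applies to every $M\ge2$. It gives $P(H>0)\le e^{-\sqrt d}\log d$. For $M=1$, we always have $H\le1$. In either case the power is at most $e^\epsilon\alpha+P(H>1)$, which proves the second claim. ∎

For example, fix $\epsilon$ and $\alpha$, take $h=16/\log d$, and let $d\to\infty$. The leverage tends to zero. Yet every partition test has power at most $e^\epsilon\alpha+o(1)$ at these alternatives, however large the effect. On the same designs, Algorithm 2 has type II error at most $(3/\alpha)d^{-c_0\epsilon/16}$ once $\mu^2\ge1/h$. Small leverage therefore cannot replace Assumption A2 for random partitions, although it suffices for private testing.

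## 6 The Best Floor on a Given Design

Theorems 3 and 4 concern the worst design with a given leverage. Particular designs can be much easier. Define the *floor* of a test on a full-rank design as the limit, as $\mu_0\to\infty$, of the supremum of its type II error over all $(\beta,\sigma)$ with $|\mu|\ge\mu_0$. Let

$$
\tau(X)=\min\{\|Xv\|_0:c^\top v=1\},\qquad\kappa(X)=\min\{\tau(X),\ n-d\},
$$

where $\|\cdot\|_0$ counts nonzero entries. Equivalently, $\tau(X)$ is the fewest rows whose deletion makes $c^\top\beta$ inestimable.

We have $1/h(X)\le\tau(X)\le n-d+1$. The lower bound follows from $(x_i^\top v)^2\le h(X)\|Xv\|^2$. For the upper bound, choose $d-1$ rows that form a basis together with $c$, and make $v$ orthogonal to them.

### 6.1 An exact formula

**Theorem 6.** *Suppose that the errors are Gaussian. On every full-rank design $X$, every $\epsilon$-DP level $\alpha$ test has floor at least $1-\Psi^{\kappa(X)}(\alpha)$. Conversely, for every $0<\alpha'<\alpha$, there is a single $\epsilon$-DP test that has level $\alpha$ on every design and floor at most $1-\Psi^{\kappa(X)}(\alpha')$ on every full-rank design.*

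*Proof.* Suppose that a random dataset can be coupled to a null dataset so that at most $k$ rows differ. By (1) and Jensen's inequality, it is rejected with probability at most $\Psi^k(\alpha)$. We give such couplings for $k=\tau(X)$ and for $k=n-d$.

First, let $v$ attain $\tau(X)$. For any $\beta$, the vector $\beta-(c^\top\beta)v$ satisfies $H_0$. With the same errors, the two datasets differ in at most $\tau(X)$ rows.

Second, choose $d$ rows $B$ with $X_B$ invertible, and let $0<\sigma<1$. Draw
$$\beta=\sqrt{1-\sigma^2}\,X_B^{-1}g,\qquad g\sim N(0,I_d),$$
independently of $e$. Then $y_B\sim N(0,I_d)$. Replacing the other $n-d$ responses by independent standard Gaussians produces a null dataset. The power averaged over $\beta$ is therefore at most $\Psi^{n-d}(\alpha)$. As $\sigma\to0$, we have $|\mu|\to\infty$ in probability. This completes the lower bound.

For the converse, choose $t$ so that a Student variable with between $1$ and $n$ degrees of freedom exceeds $t$ in absolute value with probability at most $2^{-n}(\alpha-\alpha')$. Call $S$ *quiet* if $|T_U|\le t$ for all $U\subseteq S$. Let $K(D)$ be the fewest rows whose deletion leaves a quiet set, and put

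$$
\phi(D)=\Psi^{K(D)}(\alpha').
$$

Subsets of quiet sets are quiet, so $K$ changes by at most one between neighbors. By (1), the test is $\epsilon$-DP. Under $H_0$, a union bound gives $P(K>0)\le\alpha-\alpha'$, so its level is at most $\alpha$.

After deleting fewer than $\kappa(X)$ rows, the contrast remains estimable and at least one residual degree of freedom remains. By (4), all the corresponding $|T_S|$ exceed $t$ with probability tending to one as $|\mu|\to\infty$, uniformly over the other parameters. On that event, $K(D)\ge\kappa(X)$. ∎

Letting $\alpha'$ increase to $\alpha$ shows that the infimum of the floor is exactly $1-\Psi^{\kappa(X)}(\alpha)$. By (2), it lies between $(1-\alpha)e^{-\epsilon\kappa}$ and $e^{-\epsilon\kappa}/\alpha$.

For instance, suppose that every $d$ of the vectors $c,x_1,\dots,x_n$ are linearly independent. Then $\kappa=n-d$. A partition has at most $n/d$ informative blocks, so every level $\alpha$ partition test has floor at least $(1-\alpha)e^{-\epsilon n/d}$.

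### 6.2 The computational cost

The test in Theorem 6 examines exponentially many subsets. We now show that even a weak version of its guarantee is intractable.

Take $\alpha=0.05$, let $c$ be the first coordinate vector, and consider full-rank integer designs with bit length $L$. The responses are supplied as binary expansions, and $\epsilon$ is an input. Polynomial time means polynomial in $L$, $1/\epsilon$ and the lengths of the integer parts of the responses.

Call a test *competitive* if there are a constant $C$ and a polynomial $p$ such that its power is at least $2/3$ whenever
$$\epsilon\kappa(X)\ge C\qquad\text{and}\qquad|\mu|\ge2^{p(L)}.$$

The test in Theorem 6, with $\alpha'=0.04$, is competitive. To see this, note that we may take $t=O(2^n)$. Cramer's rule gives $V_S/V\le2^{\mathrm{poly}(L)}$ whenever the contrast is estimable from $S$. Also, $|Z_S|$ and $s_S$ are at most $\|e\|$, which is at most $\sqrt{10n}$ with probability at least $0.9$. By (4) and (2), $C=6$ and a sufficiently large polynomial $p$ suffice.

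We use the following result of Bellare et al. (1993), in the form used by Arora et al. (1997). Fix any constant $\gamma>1$. Given a set system and an integer $k$, it is NP-hard to distinguish two cases: some $k$ of the sets partition the ground set, or every cover uses at least $\gamma k$ sets.

**Theorem 7.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time test is $\epsilon$-DP, has level $0.05$ on every such design, and is competitive.*

*Proof.* Suppose that such a test exists, and take $\gamma=C+1$. Let $W$ be the incidence matrix of a set system, with one column for each set. If $Ws=\mathbf1$ has no real solution, the first case is impossible, and we are done.

Otherwise, construct $X$ by Gaussian elimination. Its first column is a positive integer multiple of a rational solution, scaled to have integer entries. Its other columns form an integer basis of the kernel of $W$. Then $X$ has full column rank, and

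$$
\tau(X)=\min\{\|s\|_0:Ws=\mathbf1\}.
$$

In the first case, $\tau(X)\le k$. The support of any solution is a cover, so in the second case $\kappa(X)\ge\gamma k-1\ge Ck$.

Set $\epsilon=1/k$ and $\sigma=1$. Choose $\beta$ along the first coordinate, with polynomial bit length and $\mu\ge2^{p(L)}$. Simulate the responses and run the test. It reads only polynomially many digits, and these can be simulated in polynomial time within total variation distance $0.01$.

In the first case, the first coupling in the proof of Theorem 6 bounds the power by $e^{\epsilon k}\alpha=0.05e<0.14$. In the second case, the power is at least $2/3$. Repeating the experiment distinguishes the two cases in randomized polynomial time. ∎

## 7 Concluding Remarks

A positive floor on the type II error is inherent in private testing. Assumption A2 and the choice of tuning parameters are not. Up to constants in the exponent, the hardest design with leverage $h$ is no harder than a single group of $1/h$ observations, however many nuisance coefficients it has. One efficient test achieves this for all $h$ and all effect sizes.

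The results have three limitations. First, we have not optimized the constants in Algorithm 2, and they are too large for routine use. Second, Theorem 3 is uninformative on designs with high leverage, such as matched pairs, where random partitions can work well. Third, the power results assume Gaussian errors, although privacy holds for all data and the level of Algorithm 2 holds for all independent symmetric errors.

Two questions remain open. One is how much of the range between $1/h(X)$ and $\kappa(X)$ is accessible in polynomial time. The other is the optimal type II error on a given design at a finite effect size.
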